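# POSTERIOR INCONSISTENCY VIA REGULARLY VARYING PÓLYA URN SCHEMES IN WEIBULL SEMIPARAMETRIC MIXTURES

Claude

*Autonomous unpublished manuscript*

The shape parameter of a Weibull mixture is identified when the mixing distribution has a finite mean. Its posterior is known to be consistent at finite mixtures if the mixing variables come from a generalized Pólya urn with a light-tailed base measure and $O(\log n)$ distinct values. We ask how many distinct values the urn can afford, and where the posterior goes when it produces more.

Suppose that the true mixing distribution has compact support in $(0,\infty)$, that the shape has a positive continuous prior density, and that the probability of a new value at draw $i$ is regularly varying with index $-\beta<0$. For a gamma base measure, the posterior is consistent if and only if $\beta\ge1/2$. Otherwise it concentrates at $(1-\beta)/\beta$ times the true shape. We obtain the threshold for a class of base measures with stretched exponential right tails, and also the false limit, unless the base measure is too light at the origin. Exchangeable priors can fail in the same way: with a log-normal base measure, every normalized generalized gamma prior of positive index sends the posterior to infinity.

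*AMS subject classifications.* Primary 62G20; secondary 62F15, 62N02.

*Key words and phrases.* Frailty, normalized generalized gamma process, Pólya urn scheme, posterior inconsistency, relative entropy, Weibull mixture.

## 1. Introduction

Let
$$f(x|\theta,y)=y\theta x^{\theta-1}\exp(-yx^\theta),\qquad x>0,$$
be the Weibull density with shape $\theta>0$ and frailty $y>0$, and write $\mathbb P_{\theta,y}$ for its distribution. The data $X^n=(X_1,\dots,X_n)$ are i.i.d. from the distribution $\mathbb P_0$ with density
$$f_0(x)=\int f(x|\theta_0,y)\,dG_0(y),\tag{1}$$
where $G_0$ has compact support in $(0,\infty)$. The case to keep in mind is a finite $G_0$, or even a point mass. The Bayesian model is
$$(X_i|\theta,Y^n)\sim_{\rm ind}\mathbb P_{\theta,Y_i},\qquad(\theta,Y^n)\sim\pi=\pi_\theta\times\pi_{Y^n}.\tag{2}$$
We call the posterior consistent if its mass outside each neighborhood of $\theta_0$ tends to zero in $\mathbb P_0^n$-probability.

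Identification in (1) is delicate. For $\rho>1$, let $S$ be positive stable with Laplace transform $\exp(-s^{1/\rho})$, let $Y\sim G_0$ be independent of $S$, and let $G_\rho$ be the law of $SY^\rho$. Then
$$\int\exp(-yx^{\rho\theta_0})\,dG_\rho(y)=\int\exp(-yx^{\theta_0})\,dG_0(y),\tag{3}$$
so every shape above $\theta_0$ reproduces $\mathbb P_0$ [see Jewell (1982) and Hougaard (1986)]. However, $G_\rho$ has an infinite mean. Among mixing distributions with a finite mean $\theta$ is identified, and under moment conditions it can be estimated at polynomial rates [Heckman and Singer (1984), Honoré (1990), Ishwaran (1996)].

Ishwaran (1998) studied (2) when $Y^n$ comes from a generalized Pólya urn, which at step $i$ draws a new value from a base measure $H$ with probability $\alpha_i$. For finite $G_0$ he proved consistency under two restrictions: $H$ is exponentially light at zero and at infinity, and the expected number of distinct values is $O(\log n)$. This paper studies what happens without them.

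With polynomially many distinct values, the posterior can converge to a wrong shape, which we compute. For example, if $H$ is a gamma distribution and $\alpha_i=i^{-1/3}$, it converges to $2\theta_0$, whatever the compactly supported $G_0$. The number of distinct values does not by itself determine the limit. Section 4 gives three priors, with the same base measure and of order $n^{2/3}$ distinct values, whose posteriors converge to $4\theta_0$, $4\theta_0/3$ and $\theta_0$. In the other direction, with $O(\log n)$ distinct values and $\sup_{i\ge2}\alpha_i<1$, consistency at finite mixtures needs no tail condition at all.

Recent positive results do not cover this problem. Franssen, Nguyen and van der Vaart (2024) prove consistency in semiparametric mixtures under Kiefer–Wolfowitz or Glivenko–Cantelli conditions. Their arguments need the alternatives to be separated from $\mathbb P_0$ in relative entropy, which fails here by (3). Bariletto, Le, Rinaldo and Ho (2026) obtain rates for a common scale parameter under Dirichlet priors, with the mixing variables confined to a compact set.

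On the negative side, Diaconis and Freedman (1986) gave the classical semiparametric counterexample, in which the Dirichlet process is not smoothed by a kernel. For kernel mixtures, inconsistency is known for the number of components [Miller and Harrison (2014), Alamichel, Bystrova, Arbel and Kon Kam King (2022)]. It is also known for a tail index, which many mixture priors fix at a single value [Li, Lin and Dunson (2019)]. Here the prior supports every value of the parameter, and the false limit is a multiple of the true one.

Section 2 describes the priors. The main result is Theorem 3 of Section 3, Section 4 gives examples, and Sections 5–7 contain the remaining proofs. We use linear functional notation for integrals, identify sets with their indicators, and write $K(\cdot,\cdot)$ for relative entropy. Throughout, $L=\log n$, the letters $c$ and $C$ denote positive constants not depending on $n$, and inequalities are asserted for large $n$.

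## 2. Sampling schemes for the mixing variables

Let $H$ be a distribution on $(0,\infty)$ with density $h$. In each of the following schemes, every $Y_i$ has marginal distribution $H$.

**(U)** *The generalized Pólya urn.* Put $\alpha_1=1$ and let $0<\alpha_i<1$ for $i\ge2$. With probability $\alpha_i$, independently of the past, $Y_i$ is a fresh draw from $H$. Otherwise it copies a uniformly chosen member of $Y_1,\dots,Y_{i-1}$. The expected number of distinct values is $D_n=\sum_{i\le n}\alpha_i$. The choice $\alpha_i=A/(A+i-1)$ gives the Dirichlet process.

**(G)** *The normalized generalized gamma process.* For $0<\sigma<1$ and $A>0$, let $\mu$ be the random measure whose jumps $t$ and locations $y$ form a Poisson process with intensity $At^{-1-\sigma}e^{-t}\,dt\,dH(y)/\Gamma(1-\sigma)$. Thus
$$\mathbb E\exp(-\mu\varphi)=\exp\{-H(\Phi\circ\varphi)\},\qquad\Phi(s)=\frac A\sigma\{(1+s)^\sigma-1\}.\tag{4}$$
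Given $\mu$, the $Y_i$ are i.i.d. from $\mu/\mu(1)$, where $\mu(1)$ is the total mass [Lijoi, Mena and Prünster (2007)]. The case $\sigma=1/2$ is the normalized inverse Gaussian process.

**(P)** *The Pitman–Yor process.* For $0<\sigma<1$ and $A>-\sigma$, the ties in $Y^n$ form a given partition with block sizes $n_1,\dots,n_k$ with probability
$$\frac{\prod_{j=1}^{k-1}(A+j\sigma)}{(A+1)_{n-1}}\prod_{j=1}^k(1-\sigma)_{n_j-1},\tag{5}$$
where $(x)_j$ is the rising factorial. The blocks receive i.i.d. values from $H$.

Schemes (G) and (P) are exchangeable, and both produce of order $n^\sigma$ distinct values [Pitman (2006)].

When $\alpha_i$ is regularly varying with index $-\beta$, put $\nu=(1-\beta)_+$ for (U). Put $\nu=\sigma/(1+\sigma)$ for (G) and $\nu=0$ for (P). For $0<q\le1$ define
$$V_n(q)=qD_n\ \text{ for (U)},\qquad V_n(q)=(qn^\sigma)^{1/(1+\sigma)}\ \text{ for (G)}.\tag{6}$$
This will measure the prior cost, on the logarithmic scale, of keeping $Y^n$ out of a set of $H$-measure $q$. Note that $V_n(q)=n^{\nu+o(1)}$ whenever $q=n^{o(1)}$.

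## 3. The posterior limit for $\theta$

We use the following conditions.

**Condition C1.** $G_0$ is supported by an interval $[l,u]\subset(0,\infty)$, and $\pi_\theta$ has a positive continuous density on $(0,\infty)$.

**Condition C2.**

(i) $H$ has a finite mean, $h$ is positive and continuous, and $-\log h(y)\le y^{-C}$ for small $y$.

(ii) For some $0\le a<\infty$, $-\log h(y)=y^{a+o(1)}$ as $y\to\infty$.

(iii) Let $\psi(s)=-\log\int e^{-sy}\,dH(y)$. For some $0\le\kappa<1$, $\psi(s)=s^{\kappa+o(1)}$ as $s\to\infty$. Moreover, $\psi(s^r)-\psi(s)\to\infty$ for each $r>1$.

**Condition C3.** $Y^n$ follows (G), or (P), or (U) with $\alpha_i$ regularly varying of index $-\beta$ for some $\beta>0$. At least one of $a$ and $\nu$ is positive.

Replacing $X_i$ by $X_i^{\theta_0}$ and $\theta$ by $\theta/\theta_0$ preserves the model and the conditions. *In all lemmas and proofs we therefore take $\theta_0=1$.*

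For a set $\mathscr A$ of values of $(\theta,y^n)$, let
$$J_n(\mathscr A)=\int_{\mathscr A}\prod_{i=1}^n\frac{f(X_i|\theta,y_i)}{f_0(X_i)}\,d\pi(\theta,y^n).\tag{7}$$
We write $J_n(U)$ when $\mathscr A=\{\theta\in U\}$, so that the posterior probability of $U$ is $J_n(U)/J_n(0,\infty)$. Also let
$$\gamma(\rho)=\frac{a\rho}{1+a\rho}.$$

Two costs compete at a shape $\rho>1$. To explain the smallest observations, the model needs very large frailties. This costs about $n^{\gamma(\rho)}$, which increases with $\rho$. On the other hand, the prior keeps proposing small frailties, which predict durations longer than any in the sample. Suppressing them costs about $n^\nu$, times a slowly changing factor which *decreases* with $\rho$. The next two lemmas make this precise. They are proved in Sections 5 and 7.

**Lemma 1.** *Under Conditions* C1–C3, *each of the following holds with probability tending to one.*

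(i) *If $\rho<1$, then $J_n(0,\rho]\le e^{-cn}$.*

(ii) *If $\rho>1$ and $a>0$, then $J_n[\rho,\infty)\le\exp(-n^{\gamma(\rho)+o(1)})$.*

(iii) *If $\rho\ge1$ and $\nu>0$, then $J_n(0,\rho]\le n\exp\{-cV_n(e^{-\psi(s)})\}$, where $s=(2L/l)^\rho$.*

**Lemma 2.** *Assume Conditions* C1–C3. *Let $\rho>1$ and $U_n=[\rho,\rho+n^{-2}]$. Then*
$$-\mathbb P_0^n\log J_n(U_n)\le n^{\gamma(\rho)+o(1)}+\Delta_n,\tag{8}$$
*where one may take*

(i) *$\Delta_n=n^{\nu+o(1)}$ in all cases;*

(ii) *$\Delta_n=CV_n(e^{-\psi(L^r)})$ if $\nu>0$, $0<r<\rho$ and $\kappa r<1$;*

(iii) *$\Delta_n=n^{\nu/(2-\nu)+o(1)}$ if $\nu>0$, $a>0$ and $\kappa\rho>1$.*

With the convention $1/0=\infty$, define
$$\rho_*=\max\Big\{1,\frac{\nu}{a(1-\nu)}\Big\},\qquad\rho_-=\min\{\rho_*,1/\kappa\},\qquad\rho_+=\max\{\rho_-,\rho_*/2\}.\tag{9}$$
Explicitly, $\rho_*$ equals $\max\{1,(1-\beta)/(a\beta)\}$ for (U), $\max\{1,\sigma/a\}$ for (G), and $1$ for (P).

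**Theorem 3.** *Assume Conditions* C1–C3.

(i) *If $\rho<\rho_-$, then $\pi(\theta\le\rho\theta_0|X^n)\to0$ in probability.*

(ii) *If $\rho>\rho_+$, then*
$$\pi(\theta\ge\rho\theta_0|X^n)=\exp\big(-n^{\gamma(\rho)+o_p(1)}\big).\tag{10}$$

*Consequently the posterior is consistent if and only if $\nu\le a/(1+a)$. Whenever $\rho_*\le2/\kappa$, and in particular whenever $\kappa=0$, it concentrates at the single point $\theta_0\min\{\rho_*,1/\kappa\}$ of $(0,\infty]$.*

**Proof.** We have $\mathbb P_0^nJ_n(U)\le1$ for every $U$. Hence $J_n(0,\infty)\le n$ with probability tending to one. Also $\mathbb P_0^n\log_+J_n(U_n)\le1$, so the expected negative part of $\log J_n(U_n)$ exceeds the right-hand side of (8) by at most one. Markov's inequality gives
$$\log J_n(U_n)\ge-O_p\big(n^{\gamma(\rho)+o(1)}+\Delta_n\big).\tag{11}$$

By (11) and Lemma 2(i), $\log J_n(0,\infty)\ge-o_p(n)$. With Lemma 1(i), this proves (i) for $\rho<1$.

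Now suppose $1\le\rho<\rho_-$, which forces $\nu>0$. Choose $\rho<r<\rho'<\rho_-$, and put
$$q_1=\exp\{-\psi((2L/l)^\rho)\},\qquad q_2=\exp\{-\psi(L^r)\}.$$
Since $\kappa r<1$, we have $q_2=n^{o(1)}$ and $V_n(q_2)=n^{\nu+o(1)}$. Since $\rho'<\rho_*$, we have $\gamma(\rho')<\nu$. Lemma 1(iii) at $\rho$, and (11) with Lemma 2(ii) at $\rho'$, therefore give
$$\log\pi(\theta\le\rho|X^n)\le L-cV_n(q_1)+O_p(V_n(q_2)).$$
By Condition C2(iii), $q_1/q_2\to\infty$, and so $V_n(q_1)/V_n(q_2)\to\infty$. This proves (i).

Part (ii) is vacuous unless $a>0$. Let $\rho'>\rho_+$. If $\rho'>\rho_*$, then $\gamma(\rho')>\nu$. Otherwise $\rho_*>1$, $\kappa\rho'>1$ and $\gamma(\rho')>\gamma(\rho_*/2)=\nu/(2-\nu)$. Using Lemma 2(i) in the first case and Lemma 2(iii) in the second, we obtain
$$\log J_n[\rho',\rho'+n^{-2}]\ge-O_p(n^{\gamma(\rho')+o(1)}).$$
Taking $\rho'=\rho$ gives the lower bound in (10). Taking $\rho'<\rho$ and applying Lemma 1(ii) gives the upper bound.

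Finally, $\rho_-=\rho_+=1$ if $\nu\le a/(1+a)$, and $\rho_->1$ otherwise. If $\rho_*\le2/\kappa$, then $\rho_+=\rho_-$. □

When the urn produces only logarithmically many values, the tails of $H$ are irrelevant to consistency. The proof is in Section 5.

**Theorem 4.** *Assume Condition* C1 *with $G_0$ finite, and let $h$ be any density that is positive and continuous at the atoms of $G_0$. Let $Y^n$ follow* (U) *with $\sup_{i\ge2}\alpha_i<1$ and $D_n=O(\log n)$. Then $\pi(|\theta-\theta_0|>\varepsilon|X^n)=o_p(n^{-k})$ for all $\varepsilon,k>0$.*

**Remark 1.** For $\varepsilon<\theta_0$, Ishwaran (1998) bounds the posterior probability of $\{|\theta-\theta_0|\ge\varepsilon\}$ by $\exp(-cn^{\varepsilon/(4\theta_0)})$. His Remark 1 leaves open whether $e^{-cn}$ is attainable in every model. Under the conditions of Theorem 3 it is not, and (10) gives the exact exponent in every consistent case.

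**Remark 2.** The relative entropy from $\mathbb P_0^n$ to the Bayesian marginal is $-\mathbb P_0^n\log J_n(0,\infty)$, which is $O(n^{1-c})$ by Lemma 2(i). By the chain rule, the average relative entropy risk of the predictive densities tends to zero polynomially. The model thus predicts well even when its inference for $\theta$ is wrong.

**Remark 3.** When $\rho_*>2/\kappa$, Theorem 3 proves inconsistency but locates $\theta/\theta_0$ only in $[\rho_-,\rho_+]$. The case $a=\nu=0$ is covered only to the extent of Theorem 4.

## 4. Examples of posterior limits

Condition C1 is assumed throughout, and urns are regularly varying with index $-\beta<0$.

**Example** (Gamma base measure). This is the conjugate choice. Here $\psi(s)=c_1\log(1+s/c_2)$, so $a=1$ and $\kappa=0$. The urn is consistent exactly when $\beta\ge1/2$, that is, when $D_n\le n^{1/2+o(1)}$. For $\beta<1/2$ the limit is $(1-\beta)\theta_0/\beta$. For the Dirichlet process, (10) gives
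$$-\log\pi(\theta\ge\theta_0+\varepsilon|X^n)=n^{(\theta_0+\varepsilon)/(2\theta_0+\varepsilon)+o_p(1)}.$$

**Example** (Inverse Gaussian base measure). If $h(y)\propto y^{-3/2}\exp(-c_1y-c_2/y)$, then $a=1$ and $\kappa=1/2$. This $H$ satisfies the tail condition of Ishwaran (1998), yet the threshold is again $\beta=1/2$. The limit is $(1-\beta)\theta_0/\beta$ for $1/3\le\beta\le1/2$, and it stays at $2\theta_0$ for $1/5\le\beta\le1/3$.

**Example** (Three priors with the same growth). Let $H(y,\infty)=\exp(-\sqrt y)$. Then $\psi(s)=\frac12\log s+O(1)$, $a=1/2$ and $\kappa=0$. Take (U) with $\alpha_i=i^{-1/3}$, and take (G) and (P) with $\sigma=2/3$. Each produces of order $n^{2/3}$ distinct values. The posterior limits are $4\theta_0$, $4\theta_0/3$ and $\theta_0$, respectively.

**Example** (Log-normal base measure). Here $\psi(s)\sim c(\log s)^2$ and $a=\kappa=0$. Although $H$ has all moments, the posterior escapes to infinity for every urn with $\beta<1$ and for every scheme (G), including the normalized inverse Gaussian process. By Theorem 4, the Dirichlet process with the same base measure is consistent at finite mixtures.

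## 5. Tests based on the extreme observations

For $g\ge0$, Fubini's theorem gives
$$\mathbb P_0^n\Big[J_n(\mathscr A)\prod_ig(X_i)\Big]=\int_{\mathscr A}\prod_i\mathbb P_{\theta,y_i}g\ d\pi(\theta,y^n).\tag{12}$$
In particular $\mathbb P_0^nJ_n(\mathscr A)^{1/2}\le\pi(\mathscr A)^{1/2}$. The use of square roots follows Schwartz (1965).

Suppose that a function $d$ satisfies $|d|\le1$, $\mathbb P_0d\ge c_1t$ and $\mathbb P_0d^2\le c_2t$. Suppose also that $\mathbb P_{\theta,y_i}d\le0$ for all $i$ and all $(\theta,y^n)\in\mathscr A$. Take $g=1+\lambda d$ with $\lambda=\min\{1/2,c_1/(4c_2)\}$. Then (12) is at most one, and
$$\mathbb P_0(1/g)\le1-\lambda\mathbb P_0d+2\lambda^2\mathbb P_0d^2\le e^{-\lambda c_1t/2}.$$
The Cauchy–Schwarz inequality yields
$$\mathbb P_0^nJ_n(\mathscr A)^{1/2}\le\{\mathbb P_0(1/g)\}^{n/2}\le e^{-cnt}.\tag{13}$$
We apply this using $\mathbb P_0\{X\le t\}\sim t\int y\,dG_0$ as $t\to0$.

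**Lemma 5.** *Assume Condition* C1 *and let $\rho>1$. There are $\delta\in(0,1)$ and $c>0$ such that* (13) *holds, for all small $t$ and any prior, for*
$$\mathscr A_t=\big\{(\theta,y^n):\theta\ge\rho\text{ and no }y_i\text{ lies in }[\delta t^{-\theta},\ \delta^{-1}(\delta t)^{-\theta}]\big\}.$$

**Proof.** Fix $r\in(2^{-\rho},1/2)$. Choose $\delta<1/2-r$ so small that $r(1-\delta)\ge2^{-\rho}$ and $e^{-1/\delta}\le r(1-e^{-1/\delta})$. Let
$$d(x)=\{\delta t<x\le t/2\}-r\{x\le t\}.$$
For small $t$ we have $\mathbb P_0d\ge c_1t$ and $\mathbb P_0d^2\le c_2t$. Let $\theta\ge\rho$. If $yt^\theta<\delta$, then
$$\mathbb P_{\theta,y}d\le2^{-\rho}yt^\theta-r(1-\delta)yt^\theta\le0.$$
If $y(\delta t)^\theta>1/\delta$, then $\mathbb P_{\theta,y}d\le e^{-1/\delta}-r(1-e^{-1/\delta})\le0$. □

**Proof of Lemma 1.** For (i), take $d(x)=2^{-\rho}\{x\le t\}-\{x\le t/2\}$. Since $2^{-\rho}>1/2$, we have $\mathbb P_0d>0$ for a small fixed $t$. By concavity of $z\mapsto1-e^{-z}$, $\mathbb P_{\theta,y}d\le0$ for all $\theta\le\rho$ and all $y$. Now use (13) and Markov's inequality. This argument needs only Condition C1.

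For (ii), let $t=n^{-1/(1+a\rho)}$, so that $nt=t^{-a\rho}=n^{\gamma(\rho)}$. If $\theta\ge\rho$ and $\max_iy_i<\delta t^{-\rho}$, then $(\theta,y^n)\in\mathscr A_t$. Hence, by Lemma 5 and Condition C2(ii),
$$\mathbb P_0^nJ_n[\rho,\infty)^{1/2}\le e^{-cnt}+\{nH[\delta t^{-\rho},\infty)\}^{1/2}\le\exp(-n^{\gamma(\rho)+o(1)}).$$
Markov's inequality gives the claim.

For (iii), take $g=\{x\le2L/l\}$. Then $\prod_ig(X_i)=1$ with probability at least $1-1/n$, and $\mathbb P_{\theta,y}g\le1-e^{-sy}$ for $\theta\le\rho$. Put $q=e^{-\psi(s)}$. By (12) and Markov's inequality, it is enough to show that
$$\mathbb E\prod_i(1-e^{-sY_i})\le C\exp\{-cV_n(q)\}.$$
For (U), retain only the factors belonging to fresh draws. This gives the bound $\prod_i(1-\alpha_iq)\le e^{-qD_n}$.

For (G), put $\varphi(y)=e^{-sy}$ and $T=V_n(q)\le n$. The expectation is at most
$$\mathbb E\exp\{-n\mu\varphi/\mu(1)\}\le\mathbb P\{\mu(1)>T\}+\mathbb E\exp\{-(n/T)\mu\varphi\}.$$
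The first term is at most $e^{A/\sigma-T}$, because $\mathbb Ee^{\mu(1)}=e^{A/\sigma}$. By (4) and concavity of $\Phi$, the second is at most $\exp\{-q\Phi(n/T)\}$. Finally, $q\Phi(n/T)\ge cq(n/T)^\sigma=cT$. □

**Proof of Theorem 4.** Under the present assumptions, Lemma 1 of Ishwaran (1998), applied to his Weibull example, gives
$$\mathbb P_0^n\{J_n(0,\infty)\le e^{-\delta_n}\}\to0\quad\text{whenever }\delta_n/L\to\infty.$$
Lemma 1(i) disposes of the shapes below $1-\varepsilon$. For $\rho>1$, it remains to find $\omega_n\to\infty$ such that $J_n[\rho,\infty)\le e^{-\omega_nL/2}$ with probability tending to one. The choice $\delta_n=\omega_n^{1/2}L$ then finishes the proof.

Take $\delta$ from Lemma 5 and consider the values $t=\delta^{3j}$ that lie in $[n^{-1/2},n^{-1/4}]$. There are $k_n\sim cL$ of them. For each $\theta\ge\rho$, the corresponding intervals in Lemma 5 are disjoint subsets of $[\delta n^{1/4},\infty)$. Thus $(\theta,Y^n)$ belongs to one of the sets $\mathscr A_t$, unless at least $k_n$ fresh draws fall in this half-line.

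The number of such draws is a sum of independent Bernoulli variables with mean $m_n=D_nH[\delta n^{1/4},\infty)=o(L)$. It reaches $k_n$ with probability at most $m_n^{k_n}/k_n!\le e^{-\omega_nL}$, for some $\omega_n\to\infty$ with $\omega_n\le L$. Therefore
$$\mathbb P_0^nJ_n[\rho,\infty)^{1/2}\le k_ne^{-c\sqrt n}+e^{-\omega_nL/2},$$
and Markov's inequality applies. □

## 6. Approximating $\mathbb P_0$ with the wrong shape

We discretize $G_\rho$ by matching moments, as Ghosal and van der Vaart (2001) do for normal mixtures.

**Lemma 6.** *Assume Conditions* C1 *and* C2, *and let $\rho>1$. There are $N=O(L^2)$ disjoint intervals $I_j$ and positive weights $w_j$ summing to one with the following property. Uniformly over $\theta\in U_n$ and $z_j\in I_j$, the density $f_*=\sum_jw_jf(\cdot|\theta,z_j)$ satisfies*
$$n\mathbb P_0\log_+(f_0/f_*)-\sum_{j=1}^N\log H(I_j)\le n^{\gamma(\rho)+o(1)}.\tag{14}$$

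**Proof.** By (3), the Laplace transform of $G_\rho$ lies between $\exp(-us^{1/\rho})$ and $\exp(-ls^{1/\rho})$. Evaluating it at $s=1/y$ gives
$$G_\rho[y,\infty)\le Cy^{-1/\rho},\qquad G_\rho(0,y]\le\exp(1-ly^{-1/\rho}).$$
Let $M=n^{\rho/(1+a\rho)}$, and keep the $O(L)$ cells $[2^j,2^{j+1})$ that meet $[L^{-2\rho},M]$. The discarded mass is $O(n^{\gamma(\rho)-1})$.

Let $k=\lceil L\rceil$. By Carathéodory's theorem, the restriction of $G_\rho$ to each cell can be replaced by a measure with at most $k+1$ atoms in that cell and the same moments of orders $0,\dots,k$.

To bound the error, write $y=\bar y(1+\zeta)$, where $\bar y$ is the midpoint of the cell and $|\zeta|\le1/3$. Under $\mathbb P_{\rho,y}$, the variable $\bar yX^\rho$ has density
$$(1+\zeta)\sum_{i\ge0}(-\zeta)^i\,\frac{t^ie^{-t}}{i!},\qquad t>0.$$
The terms with $i<k$ are polynomials in $y$ of degree at most $k$, and the remainder has $\mathscr L^1$ norm at most $2\cdot3^{-k}$. The replacement therefore changes the mixture by at most $4\cdot3^{-k}\le4/n$ in $\mathscr L^1$. Normalize the resulting measure, which can only increase the mixture density.

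Let the $I_j$ be those intervals of the geometric grid with ratio $1+n^{-2}$ that contain an atom, and let $w_j$ be the mass in $I_j$. With $W=yX^\theta$, a standard exponential variable, the scores for $\log y$ and $\theta$ are
$$1-W\qquad\text{and}\qquad\theta^{-1}\{1+(1-W)(\log W-\log y)\}.$$
Their absolute means are $O(L)$ on the range considered. Moving the atoms within the $I_j$, and $\theta$ within $U_n$, thus changes the mixture by $O(Ln^{-2})$ in $\mathscr L^1$. Altogether,
$$\int(f_0-f_*)_+\le Cn^{\gamma(\rho)-1}.\tag{15}$$

A fixed cell of positive $G_\rho$-mass contains an atom of weight at least $c/L$. Since $f_0\le u$, it follows that
$$\log_+(f_0/f_*)(x)\le C(L+|\log x|+x^{\rho+1}).$$
This bound is at most $L^C$ on $[n^{-2},L^2]$, and its $\mathbb P_0$-integral over the complement is $o(1/n)$. Combine (15) with the inequality $\log z\le(1-1/z)(1+\log z)$, valid for $z\ge1$. The result is $n\mathbb P_0\log_+(f_0/f_*)\le L^Cn^{\gamma(\rho)}$.

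Each $I_j$ lies in $[L^{-2\rho}/4,4M]$ and has length at least $n^{-3}$. Condition C2 gives $-\log H(I_j)\le L^C+M^{a+o(1)}$. As $M^a=n^{\gamma(\rho)}$ and $N=O(L^2)$, (14) follows. □

## 7. Matching the marginal at the wrong shape

As in Clarke and Barron (1990) and Ishwaran (1998), we bound a relative entropy by restricting the prior. Ishwaran's restriction forbids all fresh draws after the first few. That costs a multiple of $D_n$ at every shape, so it cannot show which shape is preferred. We must let most fresh draws take place, together with their descendants.

**Proof of Lemma 2.** Take $I_j$, $w_j$ and $f_*$ from Lemma 6. Fix $\eta>0$ and a Borel set $F=F_n\subseteq(0,n^\eta]$ of admissible frailties. For $\theta\in U_n$, define
$$v(y,x)=\frac{f(x|\theta,y)}{f_0(x)}\{y\in F,\ x\le\eta L\},\qquad
b(y)=\begin{cases}\exp\{-y(\eta L)^\rho\},&y\in F,\\1,&y\notin F.\end{cases}$$
Put $B=n^{(u+2)\eta}$. Since $f_0(x)\ge le^{-ux}$,
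$$0\le v\le B,\qquad1-b(y)\le\mathbb P_0v(y,\cdot)\le\{y\in F\}.\tag{16}$$

For (U) with $\beta<1$, and any integers $m\le n$ with $m\to\infty$, we shall prove (8) with
$$\Delta_n=C\big[D_m+D_nH(F^c)+n\varepsilon H(bF)+nB^2\varepsilon^2\big],\qquad\varepsilon=\alpha_m.\tag{17}$$
For (G), and any $1\le T\le n^\nu$, we shall prove it with
$$\Delta_n=C\big[T+(n/T)^\sigma H(F^c)+n\varepsilon H(bF)+nB^2\varepsilon^2\big],\qquad\varepsilon=T^{-1/\sigma}.\tag{18}$$
Terms of order $NL$, such as $-\log\pi_\theta(U_n)$, are absorbed in $n^{\gamma(\rho)+o(1)}$.

*Step 1: An auxiliary urn.* Draw $z_j\sim H(\cdot|I_j)$ independently. Each index $i\le n$ will be white or red, and the first $m$ are white. A white index independently receives label $j$ with probability $w_j$, and then $Y_i=z_j$. Let $R_i$ be the counting measure of the red values up to time $i$. For $i>m$ put
$$\Lambda_i=\alpha_iH+(1-\alpha_i)\frac{R_{i-1}}{i-1},\qquad\lambda_i=\Lambda_i(1).$$
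Given the past, index $i$ is red with $Y_i\in dy$ with probability $\Lambda_i(dy)$, and it is white with probability $1-\lambda_i$. We claim that, for any $\beta>0$, the resulting law $\tilde\pi$ of $Y^n$ satisfies
$$\pi_{Y^n}\ge\exp(-CD_m-CNL)\Big(\prod_jH(I_j)\Big)\tilde\pi.\tag{19}$$

A *pattern* specifies the colors, the white labels, and the division of the red indices into families descended from the same fresh draw. It determines a partition of $\{1,\dots,n\}$. Let $n_j$ be the number of indices with label $j$, and let $n'=\sum_jn_j$. We compare, index by index, the probability of the partition under (U) with that of the pattern.

Red indices contribute equal factors. Consider a white index $i\ge2$ with label $j$, preceded by $k$ white indices of which $k'$ have label $j$. Its auxiliary factor is $w_jk/(i-1)$, multiplied by $1-\alpha_i$ if $i>m$. Its factor under (U) is $\alpha_i$ if $k'=0$, and $(1-\alpha_i)k'/(i-1)$ otherwise. The ratio of the two probabilities is therefore at least
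$$\frac{\prod_{j:n_j>0}(n_j-1)!}{(n'-1)!\prod_jw_j^{n_j}}\ \Big(\min_{i\le n}\alpha_i\Big)^N\ \prod_{i=2}^m(1-\alpha_i).$$
The first factor is at least $n^{-N}$, because a multinomial probability is at most one. The second is at least $n^{-CN}$, and the third is at least $e^{-CD_m}$.

At most $(n+1)^N$ patterns give the same partition. Given a pattern, the auxiliary law of the block values has density at most $\prod_jH(I_j)^{-1}$ with respect to i.i.d. sampling from $H$. This proves (19).

When $m=n$ there are no red indices. Then (19), Jensen's inequality and (14) give part (i) for (U). For (P), the probability (5) is at least $n^{-CN}\prod_j(n_j-1)!/(n-1)!$ whenever there are at most $N$ blocks. The same comparison applies without the term $D_m$, and gives part (i) for (P).

*Step 2: Integrating out the red values.* Now let $\beta<1$, and fix $\theta\in U_n$ and $z_j\in I_j$. After summing over the white labels, the likelihood ratio averaged over the auxiliary urn is at least
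$$Z\prod_{i=1}^n\min\{1,(f_*/f_0)(X_i)\},\qquad Z=\tilde{\mathbb E}\prod_{i\text{ red}}v(Y_i,X_i).$$
By (14), (19) and Jensen's inequality, (17) follows if its right-hand side bounds $-\mathbb P_0^n\log Z$ uniformly in $\theta$.

We use a controlled change of measure, in the manner of Dupuis and Ellis (1997). Given the data, generate colors and red values as follows. If $\lambda_i\le1/(2B)$, make $i$ red with $Y_i\in dy$ with probability $v(y,X_i)\Lambda_i(dy)$, and white otherwise. If $\lambda_i>1/(2B)$, make $i$ white. Write $p_i\le1/2$ for the conditional probability of red, and $\mathbb Q$ for the joint law of this process and $X^n\sim\mathbb P_0^n$.

Under $\mathbb Q$, the fraction of red indices can increase only when it is at most $1/(2B)$. It therefore never exceeds $1/(2B)+1/m$, and so $\lambda_i\le1/2$ throughout.

On the paths that can occur under $\mathbb Q$, the weighted auxiliary law defining $Z$ has density $\prod_{i>m,\ i\text{ white}}(1-\lambda_i)/(1-p_i)$ with respect to $\mathbb Q(\cdot|X^n)$. By Jensen's inequality,
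$$-\mathbb P_0^n\log Z\le\sum_{i>m}\mathbb Q\Big[(1-p_i)\log\frac{1-p_i}{1-\lambda_i}\Big].$$
Under $\mathbb Q$, $X_i$ is independent of the history before time $i$. If $\lambda_i\le1/(2B)$, the inequality $\log z\le z-1$ bounds the $i$th integrand by
$$(\lambda_i-p_i)+\frac{(\lambda_i-p_i)^2}{1-\lambda_i}.$$
By (16), its conditional mean is at most $\Lambda_i(b)+2B^2\lambda_i^2$. If $\lambda_i>1/(2B)$, the integrand is $-\log(1-\lambda_i)\le2\lambda_i\le4B\lambda_i^2$. Hence
$$-\mathbb P_0^n\log Z\le\sum_{i>m}\mathbb Q\big[\Lambda_i(b)+4B^2\lambda_i^2\big].\tag{20}$$

Regular variation with $0<\beta<1$ shows that $\sup_{i>m}\alpha_i$, $\sum_{i>m}\alpha_i/i$ and $1/m$ are all $O(\varepsilon)$. By (16), given the history before time $i$, a red value falls in $dy$ with probability at most $\{y\in F\}\Lambda_i(dy)$. For bounded $\varphi\ge0$ this gives
$$\frac{\mathbb QR_i(\varphi)}i\le\frac{\mathbb QR_{i-1}(\varphi)}{i-1}+\frac{\alpha_i}iH(\varphi F).$$
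Since $R_m=0$, we get $\mathbb QR_i(\varphi)\le Ci\varepsilon H(\varphi F)$. In particular,
$$\mathbb Q\Lambda_i(b)\le\alpha_iH(F^c)+C\varepsilon H(bF).$$

For the second moment, put $r_i=R_i(1)$ and $u_i=\mathbb Q[r_i(r_i+1)]/\{i(i+1)\}$. A red index raises $r_{i-1}(r_{i-1}+1)$ by $2(r_{i-1}+1)$, and it occurs with conditional probability at most $\alpha_i+r_{i-1}/(i-1)$. Thus
$$u_i\le u_{i-1}+\frac{2\alpha_i(\mathbb Qr_{i-1}+1)}{i(i+1)}\le u_{i-1}+C\varepsilon\frac{\alpha_i}i.$$
Therefore $\mathbb Q(r_i/i)^2\le u_i\le C\varepsilon^2$, and so $\mathbb Q\lambda_i^2\le C\varepsilon^2$. Substitution in (20) proves (17).

*Step 3: The generalized gamma process.* Consider the disjoint boxes
$$[Tw_j+n^{-2},\ Tw_j+n^{-2}+n^{-4}]\times I_j,\qquad j=1,\dots,N.$$
The Poisson intensity of the $j$th box lies between $cn^{-6}e^{-Tw_j}H(I_j)$ and $CH(I_j)$. Each box therefore contains exactly one point with joint probability at least $\exp(-T-CNL)\prod_jH(I_j)$. Let $\mu'\le\mu$ be the part of $\mu$ coming from points outside the boxes. It is independent of the points inside them.

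Let $\varphi=n/T$ on $F^c$ and $\varphi=1/\varepsilon$ on $F$. Since $T\le n^\nu$, we have $\varphi\ge1/\varepsilon$ everywhere. Tilt the law of $\mu$ by $e^{-\mu\varphi}$. By (4), the normalizing constant is at least $\exp\{-CT-C(n/T)^\sigma H(F^c)\}$. The tilted mean measure is $\Phi'(\varphi)\,dH\le A\varphi^{\sigma-1}dH$. By Markov's inequality, the event
$$\mu(1)\le CT\varepsilon,\qquad\mu(b)\le C(n/T)^{\sigma-1}H(F^c)+CT\varepsilon H(bF)\tag{21}$$
has tilted probability at least $1/2$. As $e^{-\mu\varphi}\le1$, its prior probability is at least half the normalizing constant. The same lower bound holds with $\mu'$ in place of $\mu$.

Suppose that each box contains one point, with location $z_j$, and that $\mu'$ satisfies (21). Then $\mu(1)\le T+1/n+\mu'(1)$. For $\theta\in U_n$, the mixture density $f_\mu=\int f(\cdot|\theta,y)\,d\mu(y)/\mu(1)$ obeys
$$\frac{f_\mu}{f_0}\ge\min\Big\{1,\frac{f_*}{f_0}\Big\}\ \frac T{\mu(1)}\ \Big(1+\frac1T\int v(y,\cdot)\,d\mu'(y)\Big).$$
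Use (16) and $z-z^2\le\log(1+z)\le z$ for $z\ge0$ to get
$$K(f_0,f_\mu)\le\mathbb P_0\log_+\frac{f_0}{f_*}+\frac1n+\frac{\mu'(b)}T+\frac{B^2\mu'(1)^2}{T^2}.$$
Restrict the prior to these $(\theta,\mu)$ and apply Jensen's inequality, (14) and (21). This proves (18).

*Step 4: Choice of the parameters.* For part (i) under (G), take $F=\varnothing$ and $T=n^\nu$. Then $(n/T)^\sigma=T$ and $n\varepsilon^2\le1$, so (18) is $O(n^\nu)$ for small $\eta$.

For part (ii), take $F=[L^{-r},n^\eta]$ and $q=e^{-\psi(L^r)}=n^{o(1)}$. By the definition of $\psi$ and the finite mean of $H$,
$$H(F^c)\le eq+Cn^{-\eta}\le Cq.$$
Moreover,
$$H(bF)\le\min\big\{\exp(-\eta^\rho L^{\rho-r}),\ \exp(-\psi((\eta L)^\rho))\big\}=o(q^k)\quad\text{for every }k.$$
Indeed $-\log q=L^{\kappa r+o(1)}$, so the first entry of the minimum suffices when $\kappa=0$, and the second when $\kappa>0$.

For (U), choose $m=\lceil nq^{2/(1-\beta)}\rceil$. Karamata's theorem and Potter's bounds [Bingham, Goldie and Teugels (1987), Section 1.5] give
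$$n\alpha_n\le CD_n,\qquad D_m\le CD_n(m/n)^{(1-\beta)/2}\le CqD_n,\qquad\alpha_m\le C\alpha_n\,n/m.$$
For (G), choose $T=V_n(q)$, so that $q(n/T)^\sigma=T$ and $n\varepsilon=Tq^{-1/\sigma}$.

In both cases the first two terms of (17) or (18) are $O(V_n(q))$. Also $n\varepsilon\le CV_n(q)q^{-C}$ and $\varepsilon\le n^{-c}$, with $c$ independent of $\eta$. The last two terms are then at most
$$CV_n(q)\,q^{-C}\{H(bF)+B^2n^{-c}\},$$
which is $o(V_n(q))$ for small $\eta$. This proves part (ii).

For part (iii), take $F=(0,n^\eta]$. Since $a>0$ and $\kappa\rho>1$, both $H(F^c)$ and $H(bF)$ are $o(n^{-k})$ for every $k$. Choose $m=\lceil n^{1/(1+\beta)}\rceil$ for (U) and $T=n^{\sigma/(2+\sigma)}$ for (G). Then (17) and (18) are at most $B^2n^{\nu/(2-\nu)+o(1)}$. As $\eta$ is arbitrary, part (iii) follows. □

## REFERENCES

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2022). Bayesian mixture models (in)consistency for the number of clusters. arXiv:2210.14201.

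Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

Franssen, S., Nguyen, J. and van der Vaart, A. (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

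Heckman, J. and Singer, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* **52** 271–320.

Honoré, B. E. (1990). Simple estimation of a duration model with unobserved heterogeneity. *Econometrica* **58** 453–473.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika* **73** 387–396.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* **24** 1572–1585.

Ishwaran, H. (1998). Exponential posterior consistency via generalized Pólya urn schemes in finite semiparametric mixtures. *Ann. Statist.* **26** 2157–2178.

Jewell, N. P. (1982). Mixtures of exponential distributions. *Ann. Statist.* **10** 479–484.

Li, C., Lin, L. and Dunson, D. B. (2019). On posterior consistency of tail index for Bayesian kernel mixture models. *Bernoulli* **25** 1999–2028.

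Lijoi, A., Mena, R. H. and Prünster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. *J. Roy. Statist. Soc. Ser. B* **69** 715–740.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15** 3333–3370.

Pitman, J. (2006). *Combinatorial Stochastic Processes. Lecture Notes in Math.* **1875**. Springer, Berlin.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.
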